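\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Just Square the Jumps:\\ A Short Proof of the Gibbs-With-Gradients Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{gwg} that Gibbs-With-Gradients is within a factor $e^{-LD_H^2/2}$ of the exact locally balanced sampler, in both asymptotic variance and spectral gap. Our proof expresses both criteria through the mean squared jump of a function over one step of the chain. The theorem then follows from one termwise comparison of two sums and one use of the Cauchy--Schwarz inequality. We need neither Peskun's theorem nor a spectral or variational representation of the asymptotic variance. Finally, we show by example that for single-bit updates no larger dimension-free constant is possible.
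\end{abstract}

\section{Introduction}
Samplers for discrete models often have thousands of possible moves at every step. Scoring each move exactly gives a good proposal \citep{zanella}, but can take thousands of evaluations of the model. Gibbs-With-Gradients \citep{gwg} estimates all of the scores from one gradient. Its main guarantee is that, for a smooth log-probability, this shortcut loses at most a constant factor of efficiency per step.

The original proof has several layers. It writes out both transition kernels, bounds their normalizing constants, and compares the two branches of the acceptance rule one at a time. It then passes the result to a comparison theorem of \citet{zanella}, which in turn rests on the theorem of \citet{peskun}.

In this paper we prove the same statement, with the same constant, directly from the definitions. The whole argument is in Appendix~\ref{app:proof}. It cites no result about Markov chains, and the only linear algebra it assumes is the basic theory of symmetric matrices. The individual tools are classical, and we credit them in Section~\ref{sec:related}. Our contribution is a route through them that makes the intermediate theorems unnecessary.

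\section{Background}
We work in the setting of \citet{gwg}. The state space $\mathcal{X}$ is the finite set of binary, or one-hot encoded categorical, configurations of $D$ variables. The target is $p(x) = e^{f(x)}/Z$, where $f$ is defined and differentiable on real inputs. We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz in the Euclidean norm. This will only be needed on the convex hull of $\mathcal{X}$.

\subsection{Metropolis-Hastings}
Given a proposal $q$, the Metropolis-Hastings kernel $P$ draws $y \sim q(\cdot|x)$ and moves there with probability $\min\{1, p(y)q(x|y)/(p(x)q(y|x))\}$. Otherwise it stays at $x$. Equivalently,
\begin{align}
    p(x)P(y|x) = \min\{p(x)q(y|x),\; p(y)q(x|y)\} \qquad \text{for } y \neq x.
    \label{eq:mh}
\end{align}
The right side is symmetric in $x$ and $y$, so $P$ leaves $p$ invariant.

\subsection{Exact and Gradient-Informed Proposals}
Let $H(x)$ be the Hamming ball around $x$ of a fixed radius, at least $1$. Our proof is the same whether the balls include or exclude their centers. The locally balanced proposal and the Gibbs-With-Gradients proposal are
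\begin{align}
    q_2(y|x) \propto e^{\frac12 (f(y) - f(x))}\,\mathbf{1}(y \in H(x)), \qquad
    q^\nabla(y|x) \propto e^{\frac12 \nabla f(x)^T (y - x)}\,\mathbf{1}(y \in H(x)).
    \label{eq:proposals}
\end{align}

\section{Searching for a Common Quantity}
The two samplers are compared by two criteria. For a function $h : \mathcal{X} \to \mathbb{R}$ and a chain $x_1, x_2, \ldots$ with kernel $P$ and $x_1 \sim p$, they are
\begin{align*}
    \var_p(h, P) = \lim_{T \to \infty} \frac{1}{T}\var\left(\sum_{t=1}^T h(x_t)\right), \qquad \Gap(P) = 1 - \lambda_2,
\end{align*}
where $1 = \lambda_1 \geq \lambda_2 \geq \cdots$ are the eigenvalues of $P$. We write $\var_p(h)$ for the ordinary variance of $h$ under $p$.

Both criteria describe long runs, whereas a Taylor estimate describes one step. We therefore look for a one-step quantity which determines both. The mean squared jump
\begin{align*}
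    J_P(g) = E\left[(g(x_2) - g(x_1))^2\right],
\end{align*}
which is twice the Dirichlet form, does this. The gap is the least value of $\frac12 J_P(g)$ over functions of mean zero and variance one. For $h$ of mean zero, a telescoping sum will show that
\begin{align*}
    \var_p(h, P) + \var_p(h) = J_P(u), \qquad \text{where } u - Pu = h.
\end{align*}
By Equation~\ref{eq:mh}, a lower bound on a proposal is immediately a lower bound on $J_P$. The one remaining difficulty is that $u$ depends on the sampler, and Cauchy--Schwarz resolves it.

\section{Analyzing Gibbs With Gradients}
We now state the result, which is Theorem 1 of \citet{gwg}.

\begin{theorem}
\label{thm:main}
Suppose $f$ is $L$-smooth. Write $Q$ and $Q^\nabla$ for the Metropolis-Hastings kernels with target $p$ and proposals $q_2$ and $q^\nabla$. Put $D_H = \max\{\|y - x\| : x \in \mathcal{X},\, y \in H(x)\}$ and $c = e^{-\frac12 L D_H^2}$. Then
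\begin{enumerate}[label=(\alph*)]
    \item $\displaystyle \var_p(h, Q^\nabla) \leq \frac{\var_p(h, Q)}{c} + \frac{1 - c}{c}\,\var_p(h)$ for every $h : \mathcal{X} \to \mathbb{R}$,
    \item $\Gap(Q^\nabla) \geq c\,\Gap(Q)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:proof}. The proof covers every window size, and it treats periodic and aperiodic chains alike. It also shows that the limit defining the asymptotic variance exists. The second term of (a) appears because the quantity which grows by at most $1/c$ is the mean squared jump $\var_p(h, P) + \var_p(h)$.

\paragraph{An example:} Take binary data, balls of radius $1$ which include their centers, and
\begin{align*}
    f(x) = \frac{L}{2}\left(x^{(1)} - \tfrac12\right)^2 - \frac{L}{2}\sum_{i=2}^D \left(x^{(i)} - \tfrac12\right)^2,
\end{align*}
where $x^{(i)}$ is the $i$-th bit. This function is $L$-smooth, and $c = e^{-L/2}$. It is constant on $\mathcal{X}$, so $p$ is uniform. At every state, $q^\nabla$ gives weight $\sqrt{c}$ to flipping the first bit, $1/\sqrt{c}$ to flipping any other bit, and $1$ to staying. Both proposals are symmetric, so every move is accepted. Thus $Q$ and $Q^\nabla$ flip the first bit with probabilities
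\begin{align*}
    a = \frac{1}{D + 1} \qquad \text{and} \qquad a^\nabla = \frac{c}{D - 1 + c + \sqrt{c}}.
\end{align*}

A walk which flips bit $i$ with probability $a_i$ has eigenfunctions $\prod_{i \in S}(-1)^{x^{(i)}}$ and eigenvalues $1 - 2\sum_{i \in S} a_i$, for $S \subseteq \{1, \ldots, D\}$. The two gaps are therefore $2a$ and $2a^\nabla$. For $h(x) = (-1)^{x^{(1)}}$, the solutions of $u - Pu = h$ are $h/(2a)$ and $h/(2a^\nabla)$, so the two values of $\var_p(h, P) + \var_p(h)$ are $1/a$ and $1/a^\nabla$. Since $a^\nabla/a \to c$ as $D \to \infty$, neither (a) nor (b) holds for this window with a larger constant independent of $D$.

\section{Relationship to Earlier Proofs}
\label{sec:related}
Which parts of the earlier arguments have been removed? \citet{gwg} show that $Q^\nabla \geq cQ$ off the diagonal, and then apply Theorem 2 of \citet{zanella}. The variance part of that theorem combines an eigenbasis calculation for a lazy chain with the ordering of \citet{peskun} and \citet{tierney}. Bounds of the same kind have since been given for path proposals \citep{sun, emami} and for finite-difference proposals \citep{xiang}.

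A shorter proof than the original can be assembled from the general literature, and this is the closest earlier work we know. \citet[Lemma A.1]{barker} use Equation~\ref{eq:mh} to pass from an inequality between proposals to inequalities between Dirichlet forms and between gaps. Our passage from the proposals to (b) is their argument. Part (a) then follows from Lemma 32 of \citet{alv}; see also \citet{cps}. \citet{sherlock} gives a concise account of that lemma. One sums the autocovariance series to express the variance through $(I - P)^{-1}$, proves a variational formula for this inverse, and rescales the test function in that formula. The series need not converge for periodic chains, which therefore require an extra argument, as they also do in the elementary treatment of \citet{nealrosenthal}. Table~\ref{tab:routes} sets these routes beside ours.

\begin{table}[h]
    \centering
    \small
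    \begin{tabular}{l|p{3.5cm}|p{3.7cm}|p{2.9cm}}
        \toprule
        Step & Original proof & Assembled from the literature & This paper \\
        \midrule
        Taylor estimate & bounds on the normalizing constant & as in the original & one termwise comparison \\
        \midrule
        Acceptance rule & explicit kernels, two branch estimates & Equation~\ref{eq:mh} & Equation~\ref{eq:mh} \\
        \midrule
        Variance formula & eigenbasis expansion & autocovariance series, plus the periodic case & telescoping sum \\
        \midrule
        Variance comparison & lazy chain and Peskun's theorem & variational formula for $(I-P)^{-1}$, then rescaling & Cauchy--Schwarz \\
        \bottomrule
    \end{tabular}
    \caption{What each proof of Theorem~\ref{thm:main} uses once its citations are unfolded.}
    \label{tab:routes}
\end{table}

The replacements in the last column are also known devices. Our termwise comparison is a compressed form of the Softmax stability estimate behind the exponential mechanism \citep{mcsherry}. The telescoping sum is the martingale decomposition of \citet{gordin}; see also \citet{kv}. The Cauchy--Schwarz step is a standard way to see that inversion reverses the order of positive definite matrices. We claim none of these as new.

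\section{Future Directions and Conclusion}
We have proved the Gibbs-With-Gradients bound in full by comparing mean squared jumps. The proof never uses local balance. If the factor $\frac12$ in both proposals is replaced by $1/\tau$ for any $\tau > 0$, the same lines give the theorem with $c = e^{-LD_H^2/\tau}$. Our example shows that a better guarantee for single-bit updates must use more about $f$ than its smoothness constant. It would be useful to know which structural assumptions let a typical Taylor error replace the worst one.

\begin{thebibliography}{99}

\bibitem[Andrieu et al.(2018)]{alv}
Andrieu, C., Lee, A., and Vihola, M. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24(2), 2018. arXiv:1312.6432.

\bibitem[Caracciolo et al.(1990)]{cps}
Caracciolo, S., Pelissetto, A., and Sokal, A.~D. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. \emph{Journal of Statistical Physics}, 60:1--53, 1990.

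\bibitem[Emami et al.(2022)]{emami}
Emami, P., Perreault, A., Law, J., Biagioni, D., and St.~John, P.~C. Plug \& play directed evolution of proteins with gradient-based discrete MCMC. arXiv:2212.09925, 2022.

\bibitem[Gordin \& Lif\v{s}ic(1978)]{gordin}
Gordin, M.~I. and Lif\v{s}ic, B.~A. The central limit theorem for stationary Markov processes. \emph{Soviet Mathematics Doklady}, 19:392--394, 1978.

\bibitem[Grathwohl et al.(2021)]{gwg}
Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D., and Maddison, C.~J. Oops I took a gradient: Scalable sampling for discrete distributions. In \emph{ICML}, 2021. arXiv:2102.04509.

\bibitem[Kipnis \& Varadhan(1986)]{kv}
Kipnis, C. and Varadhan, S.~R.~S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Communications in Mathematical Physics}, 104:1--19, 1986.

\bibitem[Livingstone \& Zanella(2022)]{barker}
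Livingstone, S. and Zanella, G. The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. \emph{Journal of the Royal Statistical Society, Series B}, 84(2), 2022. Lemma numbering as in arXiv:1908.11812.

\bibitem[McSherry \& Talwar(2007)]{mcsherry}
McSherry, F. and Talwar, K. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Neal \& Rosenthal(2025)]{nealrosenthal}
Neal, R.~M. and Rosenthal, J.~S. Efficiency of reversible MCMC methods: Elementary derivations and applications to composite methods. \emph{Journal of Applied Probability}, 62:188--208, 2025.

\bibitem[Peskun(1973)]{peskun}
Peskun, P.~H. Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika}, 60:607--612, 1973.

\bibitem[Sherlock(2018)]{sherlock}
Sherlock, C. Reversible Markov chains: Variational representations and ordering. arXiv:1809.01903, 2018.

\bibitem[Sun et al.(2022)]{sun}
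Sun, H., Dai, H., Xia, W., and Ramamurthy, A. Path auxiliary proposal for MCMC in discrete space. In \emph{ICLR}, 2022.

\bibitem[Tierney(1998)]{tierney}
Tierney, L. A note on Metropolis--Hastings kernels for general state spaces. \emph{Annals of Applied Probability}, 8(1):1--9, 1998.

\bibitem[Xiang et al.(2023)]{xiang}
Xiang, Y., Zhu, D., Lei, B., Xu, D., and Zhang, R. Efficient informed proposals for discrete distributions via Newton's series approximation. In \emph{AISTATS}, 2023. arXiv:2302.13929.

\bibitem[Zanella(2020)]{zanella}
Zanella, G. Informed proposals for local MCMC in discrete spaces. \emph{Journal of the American Statistical Association}, 115(530):852--865, 2020. arXiv:1711.07424.

\end{thebibliography}

\newpage
\appendix
\section{Proof of Theorem 1}
\label{app:proof}

\subsection{Definitions}
Let $P$ be either $Q$ or $Q^\nabla$. Write $Pg(x) = \sum_y P(y|x)g(y)$ and $\langle g, k\rangle = E_p[gk]$, and set
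\begin{align}
    J_P(g, k) := \sum_{x, y} p(x)P(y|x)\,(g(x) - g(y))\,(k(x) - k(y)) = 2\langle g - Pg,\, k\rangle.
    \label{eq:jump}
\end{align}
The equality holds because $p(x)P(y|x)$ is symmetric, so the terms with $k(x)$ and those with $-k(y)$ have the same sum. The form $J_P$ is symmetric, and $J_P(g) = J_P(g, g) \geq 0$. Every change of a single variable has positive probability, so $J_P(g) = 0$ only for constant $g$.

Hence $I - P$ is self-adjoint and positive semidefinite, and its null space is the constants. Its range is therefore the set of functions of mean zero. By the Rayleigh quotient, $\Gap(P)$ is the minimum of $\frac12 J_P(g)$ over $g$ of mean zero and variance one.

\subsection{Comparing the Jumps}
For $y \in H(x)$, smoothness gives
\begin{align*}
    |f(y) - f(x) - \nabla f(x)^T(y - x)| \leq \int_0^1 Lt\,\|y - x\|^2\,dt \leq \tfrac12 LD_H^2.
\end{align*}
Applying this at $y, z \in H(x)$ and subtracting, we get $\nabla f(x)^T(z - y) \leq f(z) - f(y) + LD_H^2$. So, term by term,
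\begin{align}
    \frac{1}{q^\nabla(y|x)} = \sum_{z \in H(x)} e^{\frac12 \nabla f(x)^T(z - y)} \leq \frac{1}{c}\sum_{z \in H(x)} e^{\frac12 (f(z) - f(y))} = \frac{1}{c\,q_2(y|x)}.
    \label{eq:termwise}
\end{align}
Both proposals vanish outside $H(x)$, so $q^\nabla \geq c\,q_2$ everywhere. By Equation~\ref{eq:mh}, $Q^\nabla(y|x) \geq c\,Q(y|x)$ for $y \neq x$, and thus
\begin{align}
    J_{Q^\nabla}(g) \geq c\,J_Q(g) \qquad \text{for every } g.
    \label{eq:compare}
\end{align}
Minimizing over $g$ of mean zero and variance one proves (b).

\subsection{The Variance as a Jump}
Subtracting a constant from $h$ changes no term of (a), so assume $E_p[h] = 0$. Choose $u$ with $u - Pu = h$. Along the stationary chain put
\begin{align*}
    m_t = u(x_{t+1}) - u(x_t) + h(x_t).
\end{align*}
Then $E[m_t \mid x_1, \ldots, x_t] = 0$, so $m_t$ has mean zero and is uncorrelated with $h(x_t)$ and with $m_1, \ldots, m_{t-1}$. By telescoping, $\sum_{t=1}^T h(x_t)$ differs from $\sum_{t=1}^T m_t$ by at most $2\max|u|$. Its standard deviation is therefore $\sqrt{T\,E[m_1^2]} + O(1)$, which gives $\var_p(h, P) = E[m_1^2]$. Consequently
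\begin{align}
    \var_p(h, P) + \var_p(h) = E\left[(m_1 - h(x_1))^2\right] = J_P(u).
    \label{eq:variance}
\end{align}

\subsection{Conclusions}
Choose $u$ and $v$ with $u - Qu = h = v - Q^\nabla v$. By Equation~\ref{eq:jump}, both $J_{Q^\nabla}(v)$ and $J_Q(u, v)$ equal $2\langle h, v\rangle$. The Cauchy--Schwarz inequality and Equation~\ref{eq:compare} now give
\begin{align*}
    J_{Q^\nabla}(v)^2 = J_Q(u, v)^2 \leq J_Q(u)\,J_Q(v) \leq \frac{1}{c}\,J_Q(u)\,J_{Q^\nabla}(v).
\end{align*}
Hence $J_{Q^\nabla}(v) \leq J_Q(u)/c$, which also holds trivially if $J_{Q^\nabla}(v) = 0$. By Equation~\ref{eq:variance}, this reads
\begin{align*}
    \var_p(h, Q^\nabla) + \var_p(h) \leq \frac{\var_p(h, Q) + \var_p(h)}{c},
\end{align*}
which is (a). \hfill$\square$

\end{document}
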